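# On the Uniform Linear Convergence of the Proximal Gradient Method for Sparse Group Lasso Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of a smooth convex loss plus a sparse group Lasso penalty. When the loss is a strongly convex function of $Ax$, the proximal gradient method (PGM) is known to converge linearly, at a rate that depends on the instance in an uncontrolled way. We strengthen this result in two ways. First, for a fixed design and penalty, either one error bound constant serves all strongly convex losses, or the worst-case rate over bounded data is not even $o(1/k)$. We characterize the two cases and show that, for every design, the first occurs for almost all group weights. Second, we drop the composite structure and strong convexity altogether. For every nonnegative smooth convex loss, a global error bound with an explicit dimension-free constant holds for most weights near any given ones. Averaged over these weights, PGM reaches accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations, and we determine the worst-case factor in front of the logarithm up to an absolute constant.

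**Keywords** Proximal gradient method · Global error bound · Uniform linear convergence · Sparse group Lasso · Smoothed analysis

## 1 Introduction

Consider the nonsmooth convex problem

$$\min_{x\in\mathbb R^n}F(x)=f_1(x)+f_2(x),\tag{1}$$

in which $f_1$ is the sparse group Lasso penalty

$$f_1(x)=\sum_{J\in\mathcal J}\rho_J(x_J),\qquad \rho_J(z)=w_J\|z\|+\lambda_J\|z\|_1 .\tag{2}$$

Here $\mathcal J$ partitions $\{1,\dots,n\}$ into $N$ groups, $w_J>0$ and $\lambda_J\ge0$. A group that carries only an $\ell_1$ term can be split into singletons, so the Lasso is included. Throughout, the loss $f_2$ is convex and nonnegative, and $\nabla f_2$ is $L$-Lipschitz. Zhang, Jiang and Luo [20] treat losses of the form

$$f_2(x)=h(Ax),\qquad A\in\mathbb R^{m\times n},\quad h\text{ strongly convex}.\tag{3}$$

Our first result keeps (3), and our second does without it.

### 1.1 Motivating Applications

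Two common situations call for more than linear convergence on each separate instance.

**Example 1** In sparse coding one minimizes $\frac12\|Ax-d\|^2+f_1(x)$ for a single dictionary $A$ and many signals $d$. To fix an iteration budget in advance, one needs a rate that is uniform in $d$.

**Example 2** The Huber, squared hinge and logistic losses have no positive global lower bound on their curvature. Large designs also tend to have nearly dependent columns, so bounds that use the smallest singular values of submatrices say little. On the other hand, the model usually determines the weights $w_J$ only roughly. It is then natural to ask for a rate that holds for most weights and involves neither curvature nor dimension.

### 1.2 Proximal Gradient Method

Let $\operatorname{prox}_\varphi(x)=\arg\min_y\{\varphi(y)+\frac12\|y-x\|^2\}$. PGM is the iteration

$$x^{k+1}=\operatorname{prox}_{\alpha_kf_1}\big(x^k-\alpha_k\nabla f_2(x^k)\big),\tag{4}$$

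with prescribed step sizes

$$0<\underline\alpha\le\alpha_k\le\bar\alpha<2/L.\tag{5}$$

Its general rate is $O(1/k)$ [2]. Under (3), linear convergence was derived from a local error bound by Luo and Tseng [14] for polyhedral constraints, by Tseng [19] for the group Lasso, and in [20] for the sparse group Lasso. The proof in [20] is by contradiction and gives no constant. Zhou and So [21] and Drusvyatskiy and Lewis [10] placed these results in general frameworks, and Li and Li [13] give primal-dual versions. In these works the constant depends on the individual instance. For the Lasso, explicit rates and estimates are available in terms of Hoffman constants of the design [5, 8], which can be arbitrarily large.

A second line of work concerns typical instances. Generic linear perturbations of convex programs give quadratic growth, with an unspecified modulus [4]. Smoothed analysis [17] gives quantitative results for matrix games, with polynomial dependence on the dimension [1], and for gradient descent under perturbations that create strong convexity [9]. Changing the weights in (2) does not create strong convexity.

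In this paper we prove the following.

1. Under (3), the error bound holds with one constant for all $h$ exactly when the map $y\mapsto\arg\min\{f_1(x):Ax=y\}$ is lower semicontinuous. For every $A$ this is true for almost all weights (Theorem 1). When it fails, PGM has no uniform rate $o(1/k)$ (Theorem 4).

2. For an arbitrary loss, let $\chi$ be an upper bound on $L\min F/\min_Jw_J^2$. Multiply the weights by independent random factors in $[1,1+\sigma]$. Then a global error bound holds with an explicit constant (Theorem 2). For $N\ge2$ and large $\chi$, the worst-case mean number of iterations of step $1/L$ per digit of accuracy is
$$\Theta\Big(\frac{\chi\min\{N,\chi\}}{\sigma}\Big)\qquad\text{and}\qquad\Theta\Big(\frac{\chi\log\min\{N,\chi\}}{\sigma}\Big)$$
for the uniform density and for the best density, respectively (Theorems 3 and 4). Both are bounded independently of $n$ and $N$.

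The proofs draw on several earlier ideas. The treatment of the direction of a block follows [19, 21]. The quantity $\psi$ in Lemma 1 is related to the facial distance of [16], and Theorem 1(c) is an analogue of the generic uniqueness of Lasso solutions [18]. That a bounded gradient leaves few coordinates active is used in [6]. Lemma 2 adapts the sliding paraboloid argument [7] and uses exponential densities as in [12]. Lemma 3 conditions on all weights but one, as in the isolation lemma [3, 15].

## 2 Preliminaries

Since $F$ is coercive, its set of minimizers $\bar X$ is nonempty and compact. We write $F^*=\min F$ and $\Delta(x)=F(x)-F^*$. The first proposition shows that $\Delta$ always controls the directions of the blocks, so that only their lengths are at issue.

**Proposition 1** *Let $\bar x\in\bar X$, $\bar g=\nabla f_2(\bar x)$ and $\Delta_J(x)=\rho_J(x_J)+\langle\bar g_J,x_J\rangle$. Then $\Delta_J\ge0$, and for all $x$,*

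$$\Delta(x)\ge\frac1{2L}\|\nabla f_2(x)-\bar g\|^2+\sum_J\Delta_J(x),\tag{6}$$

$$\|x_J-\bar x_J\|^2\le\big(\|x_J\|-\|\bar x_J\|\big)^2+\frac{2\|\bar x_J\|}{w_J}\Delta_J(x).\tag{7}$$

*In particular, $\bar g$ does not depend on the choice of $\bar x$.*

*Proof* Optimality means $-\bar g_J\in\partial\rho_J(\bar x_J)$ for all $J$. As $\rho_J$ is a norm, this gives $\Delta_J\ge0$ and $\Delta_J(\bar x)=0$. Hence
$$\Delta(x)=\big[f_2(x)-f_2(\bar x)-\langle\bar g,x-\bar x\rangle\big]+\sum_J\Delta_J(x).$$
The bracket is at least $\|\nabla f_2(x)-\bar g\|^2/(2L)$ [2, Theorem 5.8], which proves (6).

Inequality (7) is trivial if $\bar x_J=0$. Otherwise put $v=\bar x_J/\|\bar x_J\|$. Then $\|\bar g_J+w_Jv\|_\infty\le\lambda_J$, so $\Delta_J(x)\ge w_J(\|x_J\|-\langle v,x_J\rangle)$. It remains to use
$$\|x_J-\bar x_J\|^2=(\|x_J\|-\|\bar x_J\|)^2+2\|\bar x_J\|\big(\|x_J\|-\langle v,x_J\rangle\big).\qquad\square$$

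We next let the weights vary. Fix nominal weights $\bar w_J\ge\omega>0$ and put $w_J=\xi_J\bar w_J$. The objective becomes

$$F_\xi(x)=f_2(x)+\sum_J\lambda_J\|x_J\|_1+\langle\xi,t(x)\rangle,\qquad t_J(x)=\bar w_J\|x_J\|.\tag{8}$$

Let $R=\min F_{\mathbf 1}$ be the nominal optimal value, and fix

$$\chi\ge LR/\omega^2,\qquad s=\min\{N,\,1+16\chi\}.\tag{9}$$

Note that $\|t(x)\|_1\le F_{\mathbf 1}(x)$, and that $\min F_\xi\le2R$ for $\xi\in(\frac12,2]^N$. For such $\xi$, let $\bar g(\xi)$ be the optimal gradient and define the set of nearly active groups
$$I(\xi)=\{J:\|\bar g_J(\xi)\|>\bar w_J/2\}.$$
The solution map is locally bounded and has a closed graph. Thus $\bar g$ is continuous, and the events used below are measurable.

**Proposition 2** *Let $\xi,\xi'\in(\frac12,2]^N$.*

*(i) $|I(\xi)|\le s$.*

*(ii) If $J\notin I(\xi)$, then $(\xi_J-\frac12)t_J(x)\le F_\xi(x)-\min F_\xi$ for all $x$. In particular, every minimizer of $F_\xi$ vanishes on $J$.*

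*(iii) If $\xi'_J=\xi_J$ for all $J\in I(\xi)$, then $I(\xi')=I(\xi)$.*

*Proof* Let $\bar x$ minimize $F_\xi$. Since $f_2\ge0$, we have $\|\bar g\|^2\le2Lf_2(\bar x)\le4LR$, which gives (i). For $J\notin I(\xi)$ we have $\Delta_J(x)\ge(w_J-\bar w_J/2)\|x_J\|$, so (ii) follows from (6).

In (iii), each group whose weight changes has $\bar x_J=0$ and $\|\bar g_J\|<\xi'_J\bar w_J$. So $\bar x$ satisfies the optimality conditions for $\xi'$, and $\bar g(\xi')=\bar g(\xi)$. $\square$

## 3 Error Bound Condition

We work under one of two assumptions.

**Assumptions**

(A1) The loss has the form (3), where $h$ is differentiable and strongly convex with modulus $\nu>0$. The weights are fixed.

(A2) The loss is any function as in Sect. 1. The weights are $w_J=\xi_J\bar w_J$, where the $\xi_J$ are independent with density $p(u)\propto e^{bu}$ on $[1,1+\sigma]$. Here $b\ge0$ and $0<\sigma\le1$.

**Error Bound Condition** We state our bounds in the form

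$$\operatorname{dist}^2(x,\bar X)\le K\Delta(x)\quad\text{whenever }F(x)\le\zeta.\tag{10}$$

Let $r(x)=\operatorname{prox}_{f_1}(x-\nabla f_2(x))-x$. As in [10], condition (10) implies the error bound of [20], with no restriction on the size of the residual:

$$\operatorname{dist}(x,\bar X)\le\big(1+K\max\{1,L\}\big)\|r(x)\|\quad\text{whenever }F(x)\le\zeta.\tag{11}$$

The short derivation is recalled in Sect. 4.

For $y\in\operatorname{range}A$, put $S(y)=\arg\min\{f_1(x):Ax=y\}$. We call the pair $(A,f_1)$ *stable* if $S$ is lower semicontinuous. This means that $\operatorname{dist}(x,S(y_j))\to0$ whenever $x\in S(y)$ and $y_j\to y$ in $\operatorname{range}A$.

**Theorem 1** *Fix $A$ and $f_1$.*

*(a) For each loss satisfying (A1) there is a constant $C_0$ such that*
$$\operatorname{dist}^2(x,\bar X)\le C_0\big(\nu^{-1}+F(x)\big)\Delta(x)\qquad\forall x\in\mathbb R^n.\tag{12}$$

*(b) A single $C_0$ serves all such losses if and only if $(A,f_1)$ is stable.*

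*(c) For every $A$ and every choice of the $\lambda_J$, the pair is stable for almost all $w\in(0,\infty)^N$.*

Part (a) is a global form of [20, Theorem 1]; the new statements are (b) and (c). Unstable pairs exist. For $f_1(x)=\|(x_1,x_2)\|+|x_3|$ and $Ax=(x_1+x_3,x_2)$, we have $(0,0,1)\in S(1,0)$, whereas $S(1,y_2)=\{(1,y_2,0)\}$ for $y_2\ne0$.

Under (A2), put $Q=[1,1+\sigma]^N$ and

$$\Lambda=b+s\,p(1).\tag{13}$$

The uniform density ($b=0$) has $\Lambda=s/\sigma$. The choice $b=\log(1+s)/\sigma$ gives $\Lambda=2\log(1+s)/\sigma$. In all cases

$$p(u)=p(1)+b\,\mathbb P(\xi_J<u)\qquad(1\le u\le1+\sigma),\tag{14}$$

and therefore $\Lambda\ge p(1+\sigma)\ge1$.

**Theorem 2** *Assume (A2). Almost surely $F$ has a unique minimizer $\bar x$, and the following hold.*

*(a) For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|x-\bar x\|^2\le\frac{22\Lambda}{\delta\omega^2}\,F(x)\,\Delta(x)\qquad\forall x\in\mathbb R^n.\tag{15}$$

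*(b) For every $\varepsilon>0$, the radius $\operatorname{rad}(\varepsilon)=\max\{\|x-\bar x\|:\Delta(x)\le\varepsilon\}$ satisfies*
$$\mathbb E\operatorname{rad}(\varepsilon)^2\le\frac{50\Lambda}{\omega^2}(2R+\varepsilon)\,\varepsilon.\tag{16}$$

Countably many boxes cover $(0,\infty)^N$. Hence, for every loss, the error bound of [20] holds for almost all weights.

Some weights must be excluded. Take $f_1=\|\cdot\|_1$ on $\mathbb R^2$ and $f_2(x)=\frac12(x_1+x_2-3)^2+\varphi(x_1-x_2)$, where $\varphi$ is convex, $\varphi'$ is Lipschitz, and $\varphi(u)=u^4$ near $0$. Then (10) fails at the minimizer $(1,1)$.

Part (b) cannot be obtained by averaging the best constant in (15). In the same example with $\varphi=0$ and random weights, exchanging the two coordinates of $\bar x$ shows that this constant is at least $1/(3|\xi_1-\xi_2|)$. Its mean is infinite.

The proofs rest on three lemmas. For the first, define
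$$D_\theta(x)=f_1(x)-\langle\theta,Ax\rangle,\qquad\Theta=\{\theta\in\operatorname{range}A:D_\theta\ge0\}.$$
The set $\Theta$ is compact. By the Lagrange multiplier rule, $\bar x\in S(A\bar x)$ if and only if $D_\theta(\bar x)=0$ for some $\theta\in\Theta$. In that case $S(A\bar x)=\{x:Ax=A\bar x,\ D_\theta(x)=0\}$.

**Lemma 1** *There are a function $\psi:\Theta\to(0,\infty)$ and constants $c,C>0$, depending only on $A$ and $f_1$, such that the following hold for each $\theta\in\Theta$.*

*(i) If $D_\theta(\bar x)=0$, then for all $x$,*
$$\psi(\theta)\operatorname{dist}^2(x,S(A\bar x))\le C\Big(\|A(x-\bar x)\|^2+\big(f_1(x)+f_1(\bar x)\big)D_\theta(x)\Big).$$

*(ii) There are $\bar x,\hat x$ of norm at most $C$ with*
$$D_\theta(\bar x)=0,\qquad\operatorname{dist}(\hat x,S(A\bar x))\ge c,\qquad\|A(\hat x-\bar x)\|^2+D_\theta(\hat x)\le2\psi(\theta).$$

**Lemma 2** *Assume (A2), $R>0$ and $\mu>0$. With probability at least $1-9\mu R\Lambda$, there is $\bar x\in\bar X$ such that*
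$$\Delta(x)\ge\frac\mu2\|t(x)-t(\bar x)\|^2\quad\text{whenever }\Delta(x)\le R.$$

**Lemma 3** *Assume (A2), and let $\bar x$ be the minimizer of least norm. For every $\varepsilon>0$,*
$$\mathbb E\max_{\Delta(x)\le\varepsilon}\|t(x)-t(\bar x)\|^2\le48\Lambda(2R+\varepsilon)\varepsilon.$$

The lemmas are proved in Appendices A–C. We now deduce the theorems from them.

*Proof of Theorem 1* (a) Let $\bar x\in\bar X$, and let $\theta$ be the projection of $-\nabla h(A\bar x)$ onto $\operatorname{range}A$. Optimality gives $\theta\in\Theta$ and $D_\theta(\bar x)=0$. By strong convexity,

$$\Delta(x)\ge\frac\nu2\|A(x-\bar x)\|^2+D_\theta(x).\tag{17}$$

Hence $\bar X=S(A\bar x)$. Since $f_1(x)+f_1(\bar x)\le2F(x)$, Lemma 1(i) gives (12) with $C_0=2C/\psi(\theta)$.

(b) Every pair $\theta\in\Theta$, $\bar x$ with $D_\theta(\bar x)=0$ arises in this way from the loss

$$h(y)=\tfrac12\|y-d\|^2,\qquad d=A\bar x+\theta,\tag{18}$$

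for which (17) is an equality with $\nu=1$. We show that both properties in (b) are equivalent to $\inf\psi>0$.

Suppose $\inf\psi>0$. Then $C_0=2C/\inf\psi$ serves all losses. To prove stability, let $x\in S(y)$ and $y_j\to y$. Choose $\bar x^j\in S(y_j)$ and $\theta_j\in\Theta$ with $D_{\theta_j}(\bar x^j)=0$. The value $\min\{f_1(x):Ax=y\}$ is a norm of $y$, hence continuous, so
$$D_{\theta_j}(x)=f_1(x)-f_1(\bar x^j)+\langle\theta_j,y_j-y\rangle\to0.$$
Lemma 1(i) now gives $\operatorname{dist}(x,S(y_j))\to0$.

Suppose instead that $\psi(\theta_j)\to0$, and take $\bar x^j,\hat x^j$ from Lemma 1(ii). For the losses (18), $\Delta(\hat x^j)\to0$ and $F(\hat x^j)$ is bounded, while $\operatorname{dist}(\hat x^j,\bar X)\ge c$. So no single $C_0$ exists. Along a subsequence, $(\theta_j,\bar x^j,\hat x^j)\to(\theta,\bar x,\hat x)$ with $A\hat x=A\bar x$ and $D_\theta(\hat x)=0$. Thus $\hat x\in S(A\bar x)$, but $\operatorname{dist}(\hat x,S(A\bar x^j))\ge c-o(1)$. The pair is not stable.

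(c) The map $S$ is locally bounded and has a closed graph, so it is continuous if it is single-valued. Suppose that some $S(y)$ contains two points $x\ne x'$, and take $\theta\in\Theta$ with $D_\theta(x)=D_\theta(x')=0$.

Let $A_J$ consist of the columns of $A$ in $J$, and let $z_J$ be the vector $A_J^T\theta$ soft-thresholded at level $\lambda_J$. Since $A_J^T\theta\in\partial\rho_J(x_J)$, we have $z_J=w_Jx_J/\|x_J\|$ whenever $x_J\neq0$, and likewise for $x'$. Let $\varsigma\in\{0,\pm1\}^n$ be the sign vector of $x+x'$, and let $\mathcal I$ be the set of groups on which it is nonzero. For $J\in\mathcal I$, consider the polynomial
$$q_J(\vartheta)=\sum_{i\in J,\ \varsigma_i\ne0}\big((A^T\vartheta)_i-\lambda_J\varsigma_i\big)^2,\qquad\vartheta\in\mathbb R^m.$$
Then $q_J(\theta)=w_J^2$ and $\nabla q_J(\theta)=2A_Jz_J$. These gradients are linearly dependent, because $A(x-x')=0$. So $(w_J^2)_{J\in\mathcal I}$ is a critical value of the map $(q_J)_{J\in\mathcal I}$. There are finitely many such maps, and they do not depend on $w$. By Sard's theorem, $w$ lies in a fixed null set. $\square$

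*Proof of Theorem 2* If $R=0$, then $\bar x=0$ and $\omega\|x\|\le F(x)=\Delta(x)$, so all claims are immediate. Let $R>0$. For $\xi\in Q$ we have $R\le F^*\le2R$, and so $t_J(\bar x)\le2R$. Multiplying (7) by $\bar w_J^2$, summing, and using (6) gives

$$\omega^2\|x-\bar x\|^2\le\|t(x)-t(\bar x)\|^2+4R\Delta(x).\tag{19}$$

Apply Lemma 2 with $\mu=\delta/(9R\Lambda)$. With probability at least $1-\delta$,
$$\omega^2\|x-\bar x\|^2\le\Big(\frac{18\Lambda}\delta+4\Big)R\Delta(x)\le\frac{22\Lambda}{\delta}R\Delta(x)\quad\text{whenever }\Delta(x)\le R.$$
If $\Delta(x)>R$, apply this to $\bar x+(R/\Delta(x))(x-\bar x)$, whose gap is at most $R$ by convexity. The result is $\omega^2\|x-\bar x\|^2\le22\Lambda\Delta(x)^2/\delta$. Since $\max\{R,\Delta(x)\}\le F(x)$, (15) follows. Letting $\delta\to0$ gives almost sure uniqueness. Finally, (16) follows from (19) and Lemma 3. $\square$

## 4 Linear Convergence

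We follow the three-step scheme of Luo and Tseng [14]. Let $x^+$ be obtained from $x$ by one step (4) of size $\alpha<2/L$.

**Step 1: Sufficient decrease.** The vector $(x-x^+)/\alpha-\nabla f_2(x)$ belongs to $\partial f_1(x^+)$. Adding its subgradient inequality to the descent lemma for $f_2$ gives

$$F(x)-F(x^+)\ge\Big(\frac1\alpha-\frac L2\Big)\|x^+-x\|^2.\tag{20}$$

**Step 2: Cost-to-go estimate.** The vector $\alpha^{-1}\big[(x-\alpha\nabla f_2(x))-(x^+-\alpha\nabla f_2(x^+))\big]$ belongs to $\partial F(x^+)$. The map $\mathrm{Id}-\alpha\nabla f_2$ is nonexpansive, so by convexity

$$\Delta(x^+)\le\alpha^{-1}\|x^+-x\|\operatorname{dist}(x^+,\bar X).\tag{21}$$

**Step 3: Error bound.** If (10) holds and $F(x)\le\zeta$, then (21) gives $\operatorname{dist}(x^+,\bar X)\le K\|x^+-x\|/\alpha$. The length $\|x^+-x\|$ is nondecreasing in $\alpha$ [2, Theorem 10.9]. Taking $\alpha=\min\{1,1/L\}$ proves (11).

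Put $\gamma=\underline\alpha(1-\bar\alpha L/2)$, which equals $1/(2L)$ for the constant step $1/L$. Let $T(\varepsilon)=\min\{k:\Delta(x^k)\le\varepsilon\}$.

**Theorem 3** *Let $\{x^k\}$ be generated by (4) and (5) from a fixed point $x^0\in\mathbb R^n$.*

*(a) The estimate*
$$\Delta(x^{k+1})\le\frac{\Delta(x^k)}{1+\gamma/K}\qquad\forall k\ge0$$
*holds, and $\{x^k\}$ converges R-linearly to a minimizer, in each of the following cases:*

- *under (A1), with $K=C_0(\nu^{-1}+F(x^0))$, where $C_0$ is independent of $h$ if $(A,f_1)$ is stable;*
- *under (A2), with probability at least $1-\delta$, with $K=22\Lambda F(x^0)/(\delta\omega^2)$.*

*(b) Under (A2), let $\zeta=2F_{\mathbf 1}(x^0)$ and $0<\varepsilon<\zeta$. Then*
$$\mathbb E\,T(\varepsilon)\le\Big(1+\frac{200\Lambda R}{\gamma\omega^2}\Big)\Big\lceil\log_2\frac\zeta\varepsilon\Big\rceil+\frac{200\Lambda\zeta}{\gamma\omega^2}.$$
*For the step $1/L$, the factor in front of the logarithm is at most $1+400\chi\Lambda$.*

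*Proof* If $x^{k+1}\notin\bar X$, then (20) and (21) give

$$\Delta(x^k)-\Delta(x^{k+1})\ge\gamma\,\frac{\Delta(x^{k+1})^2}{\operatorname{dist}^2(x^{k+1},\bar X)}.\tag{22}$$

Since $F(x^{k+1})\le F(x^0)$, the estimate in (a) follows from Theorems 1 and 2. By (20), the lengths $\|x^{k+1}-x^k\|$ are then bounded by a geometric sequence, so the iterates converge R-linearly.

For (b), put $\varepsilon_j=2^{-j}\zeta$, and let $n_j$ count the indices $k$ with $\Delta(x^k)\in(\varepsilon_j/2,\varepsilon_j]$. These indices are consecutive. By (22), each step between two of them lowers $\Delta$ by at least $\gamma\varepsilon_j^2/(4\operatorname{rad}(\varepsilon_j)^2)$. Using (16), we get
$$n_j\le1+\frac{2\operatorname{rad}(\varepsilon_j)^2}{\gamma\varepsilon_j},\qquad\mathbb E\,n_j\le1+\frac{100\Lambda(2R+\varepsilon_j)}{\gamma\omega^2}.$$
As $\Delta(x^0)\le\zeta$, summing over $0\le j<\lceil\log_2(\zeta/\varepsilon)\rceil$ completes the proof. $\square$

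The next theorem shows that stability is needed for a uniform rate, and that the factor $\chi\Lambda$ is optimal.

**Theorem 4** *(a) Suppose that $(A,f_1)$ is not stable. There are $c_1,C_1>0$ with the following property. For infinitely many $k$, there are $d$ and $x^0$ of norm at most $C_1$ such that PGM with step $1/\|A\|^2$ and loss $\frac12\|Ax-d\|^2$ satisfies $\Delta(x^k)\ge c_1/k$.*

*(b) Let $N\ge2$, $\chi\ge224$ and $0<\sigma\le1$, and let $\xi$ have any joint density on $Q$. Take singleton groups, $\bar w_J=1$ and $\lambda_J=0$. There is a least squares loss with $LR\le\chi$ such that PGM from $x^0=0$, with any step sizes (5), satisfies*
$$\liminf_{\varepsilon\to0}\frac{\mathbb E\,T(\varepsilon)}{\log(1/\varepsilon)}\ge c_2\,\frac{\chi\log(1+s)}\sigma .$$
*If $\xi$ is distributed as in (A2), the right side can be replaced by $c_2\chi\Lambda$. Here $c_2>0$ is an absolute constant.*

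*Proof* (a) By the proof of Theorem 1, $\psi=\psi(\theta)$ can be made arbitrarily small. Take $\bar x,\hat x$ from Lemma 1(ii), the loss (18), $L=\|A\|^2$ and $x^0=\hat x$. Then $\Delta(x^0)\le2\psi$, so (20) and the Cauchy–Schwarz inequality give $\|x^k-x^0\|^2\le4k\psi/L$.

Let $k=\lfloor c^2L/(16\psi)\rfloor$. Then $\|x^k-x^0\|\le c/2$, so $x^k$ lies in a fixed bounded set and $\operatorname{dist}(x^k,\bar X)\ge c/2$. By Lemma 1(i) and (17), $\Delta(x^k)$ is at least a fixed multiple of $\psi$, hence of $1/k$.

(b) Put $\beta=\chi/7\ge32$ and $\ell=\min\{N,\lfloor\beta/4\rfloor\}$. Then $\ell\ge2$, and $s$ is at most an absolute multiple of $\ell$. For a set $U$ of coordinates with $2\le|U|\le\ell$, and for $0<\eta\le4$, let
$$f_2(x)=\frac1{2|U|}\Big(\sum_{i\in U}x_i-\beta\Big)^2+\frac\mu2\|x\|^2,\qquad\mu=\frac{2\eta}\beta\le\frac14.$$
Here $L=1+\mu$. Setting one coordinate in $U$ equal to $\beta$ shows that $R\le5\beta$, so $LR\le\chi$.

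Let $\xi_i<\xi_j$ be the two smallest weights in $U$, and put $\Gamma_U=\xi_j-\xi_i$, which is positive almost surely. Suppose $\Gamma_U<\eta$. For $l\in U$, the number $\mu\bar x_l$ is obtained by soft-thresholding $z=(\beta-\sum_U\bar x_l)/|U|$ at level $\xi_l$. If $z\le\xi_j$, then
$$\beta=|U|z+\sum_U\bar x_l\le2\ell+\Gamma_U/\mu<\beta,$$
which is absurd. Hence $z>\xi_j$ and $\bar x_i-\bar x_j=\Gamma_U/\mu$.

Soft-thresholding is 1-Lipschitz in its argument and in its level. Therefore
$$|x^{k+1}_i-x^{k+1}_j|\le(1-\alpha_k\mu)|x^k_i-x^k_j|+\alpha_k\Gamma_U.$$
Since $x^0=0$ and $1-\alpha_k\mu\ge e^{-4\mu}$, induction gives
$$\Gamma_U/\mu-|x_i^k-x_j^k|\ge e^{-4\mu k}\,\Gamma_U/\mu.$$
Thus $\Delta(x^k)\ge\frac\mu2\|x^k-\bar x\|^2\ge e^{-8\mu k}\Gamma_U^2/(4\mu)$. By Fatou's lemma,

$$\liminf_{\varepsilon\to0}\frac{\mathbb E\,T(\varepsilon)}{\log(1/\varepsilon)}\ge\frac\beta{16}\cdot\frac{\mathbb P(\Gamma_U<\eta)}\eta.\tag{23}$$

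It remains to choose $U$ and $\eta$. Let $m_k$ be the average of $\mathbb E\min_{l\in U}\xi_l$ over all sets $U$ of size $k$. Deleting a random element of $U$ raises the minimum by $\Gamma_U$ with probability $1/k$, and otherwise leaves it unchanged. So the average of $\mathbb E\Gamma_U$ over these sets is $k(m_{k-1}-m_k)$.

Put $H=\sum_{k=2}^\ell1/k\ge\frac12$. Since $m_1-m_\ell\le\sigma$, some $U$ has $\mathbb E\Gamma_U\le\sigma/H$. For $\eta=2\sigma/H$, Markov's inequality shows that the right side of (23) is at least $\beta H/(64\sigma)$. This is the first bound.

Under (A2), take $|U|=\ell$, and let $P$ be the distribution function of $p$. The joint density of the two smallest weights, together with (14), gives
$$\lim_{\eta\to0}\frac{\mathbb P(\Gamma_U<\eta)}\eta=\ell(\ell-1)\int_1^{1+\sigma}p^2(1-P)^{\ell-2}\,du=\ell p(1)+b.$$
This is at least an absolute multiple of $\Lambda$, so a small $\eta$ gives the second bound. $\square$

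## 5 Closing Remarks

We have determined when the error bound of [20] is uniform in the loss. We have also shown that, for most weights, neither the structure (3) nor the dimension is needed to bound the rate of PGM. The two results differ in the order of the quantifiers. In Theorem 1, one null set of weights is excluded for all losses with a given design, but the constant is not explicit. In Theorem 2, the constant is explicit, but the exceptional weights depend on the loss, and nothing is claimed for a single prescribed weight vector. The lower bounds concern PGM with step sizes (5) and leave room for faster methods.

## Appendix A: Proof of Lemma 1

In this appendix, $c$ and $C$ denote positive constants that depend only on $A$ and $f_1$.

Fix $\theta\in\Theta$. For each $J$, let $v_J$ maximize $\langle A_J^T\theta,\cdot\rangle$ on the sphere $\{\rho_J=1\}$. Call the maximum $a_J\in[0,1]$, and put $e_J=1-a_J$. Define $V:\mathbb R^N\to\mathbb R^n$ by $(V\tau)_J=\tau_Jv_J$. Then $c\|\tau\|\le\|V\tau\|\le C\|\tau\|$. For $\tau\ge0$ we have $f_1(V\tau)=\|\tau\|_1$ and $D_\theta(V\tau)=\langle e,\tau\rangle$.

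We first show that for any $x$, with $\tau_J=\rho_J(x_J)$,

$$\langle e,\tau\rangle\le D_\theta(x),\qquad\|x-V\tau\|^2\le Cf_1(x)D_\theta(x).\tag{24}$$

The first inequality follows from the definition of $a_J$. For the second, fix $J$ and drop it from the notation. Let $q=A_J^T\theta$ and $\rho(z)=1$. If $a>0$, then $q/a\in\partial\rho(v)$. With $\kappa=\|z\|/\|v\|$, the argument of Proposition 1 gives
$$1-\langle q/a,z\rangle\ge w\Big(\|z\|-\frac{\langle v,z\rangle}{\|v\|}\Big)=\frac{w\|z-\kappa v\|^2}{2\|z\|}.$$
Also $|1-\kappa|=|\rho(z)-\rho(\kappa v)|\le\rho(z-\kappa v)$, so $\rho(z-v)\le2\rho(z-\kappa v)$. Hence
$$a\|z-v\|^2\le C(a-\langle q,z\rangle),$$
which also holds for $a=0$. Adding $(1-a)\|z-v\|^2\le C(1-a)$ gives $\|z-v\|^2\le C(1-\langle q,z\rangle)$. Rescaling and summing over $J$ proves (24).

By (24), the zeros of $D_\theta$ are the points $V\bar\tau$ with $\bar\tau\ge0$ and $\langle e,\bar\tau\rangle=0$. For such $\bar\tau$,
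$$S(AV\bar\tau)=V\mathcal P(\bar\tau),\qquad\mathcal P(\bar\tau)=\{\tau\ge0:\langle e,\tau\rangle=0,\ AV\tau=AV\bar\tau\}.$$
In particular, $\|\cdot\|_1$ is constant on $\mathcal P(\bar\tau)$. Define
$$\psi(\theta)=\inf\frac{\|AV(\tau-\bar\tau)\|^2+(\|\tau\|_1+\|\bar\tau\|_1)\langle e,\tau\rangle}{\operatorname{dist}^2(\tau,\mathcal P(\bar\tau))},$$
where the infimum runs over all such $\bar\tau$ and all $\tau\ge0$ outside $\mathcal P(\bar\tau)$.

Hoffman's theorem [11] bounds the distance to a nonempty polyhedron by a multiple of the constraint violation, with a factor independent of the right-hand side. Since $\langle e,\tau\rangle^2\le\|\tau\|_1\langle e,\tau\rangle$, it gives $\psi(\theta)>0$. Taking $\bar\tau=0$, for which $\mathcal P(0)=\{0\}$, gives $\psi(\theta)\le C$.

For (i), write $\bar x=V\bar\tau$ and let $\tau_J=\rho_J(x_J)$. Then
$$\operatorname{dist}(x,S(A\bar x))\le\|x-V\tau\|+C\operatorname{dist}(\tau,\mathcal P(\bar\tau)),$$
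$$\|AV(\tau-\bar\tau)\|\le\|A(x-\bar x)\|+C\|x-V\tau\|.$$
Now (i) follows from (24), the definition of $\psi$ and the bound $\psi\le C$.

For (ii), choose $\tau,\bar\tau$ whose quotient is at most $2\psi(\theta)$. Replacing $\bar\tau$ by the projection of $\tau$ onto $\mathcal P(\bar\tau)$ does not change the quotient. The unit vector $u=(\tau-\bar\tau)/\|\tau-\bar\tau\|$ is then normal to $\mathcal P(\bar\tau)$ at $\bar\tau$. Since $\|\tau-\bar\tau\|\le\|\tau\|_1+\|\bar\tau\|_1$,
$$\|AVu\|^2+\langle e,u\rangle\le2\psi(\theta).$$

Let $\tau^\circ$ be the indicator vector of the support of $\bar\tau$. Then $\langle e,\tau^\circ\rangle=0$ and $\tau^\circ+u\ge0$. The same constraints are active for $\mathcal P(\tau^\circ)$ at $\tau^\circ$ as for $\mathcal P(\bar\tau)$ at $\bar\tau$, so the two normal cones agree. Hence $\operatorname{dist}(\tau^\circ+u,\mathcal P(\tau^\circ))=1$. The points $\bar x=V\tau^\circ$ and $\hat x=V(\tau^\circ+u)$ satisfy (ii). $\square$

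## Appendix B: Proof of Lemma 2

Put $a=3\mu R$. We may assume $a\Lambda<\frac13$, so that $a<\frac13$. Let $\mathcal C=\{x:F_{\mathbf 1}(x)\le3R\}$. This compact set contains all minimizers of $F_\xi$ for $\xi\in[\frac23,2]^N$. For $\xi\in Q$, it also contains every $x$ with $\Delta(x)\le R$. On $\mathcal C$ we have $\mu\|t(x)\|_1\le a$.

*A set of good weights.* Write $\Phi_v=F_v-\frac\mu2\|t\|^2$, and define the compact set
$$E=\big\{v-\mu t(z):\ v\in Q,\ z\in\arg\min\nolimits_{\mathcal C}\Phi_v\big\}\subset[1-a,1+\sigma]^N.$$
For $\xi=v-\mu t(z)\in E$ and $x\in\mathcal C$,
$$F_\xi(x)-F_\xi(z)=\Phi_v(x)-\Phi_v(z)+\frac\mu2\|t(x)-t(z)\|^2\ge\frac\mu2\|t(x)-t(z)\|^2.$$
So $z$ minimizes $F_\xi$ on $\mathcal C$, hence on $\mathbb R^n$. The conclusion of the lemma therefore holds for every $\xi\in E\cap Q$.

*The measure of $E$.* Extend $p$ to $\mathbb R$ by $p(u)=p(1)e^{b(u-1)}$. Let $\pi(\xi)=\prod_Jp(\xi_J)$, and use the same letter for the measure with this density.

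Take two points $\xi=v-\mu t(z)$ and $\xi'=v'-\mu t(z')$ of $E$. Adding the inequalities $\Phi_v(z)\le\Phi_v(z')$ and $\Phi_{v'}(z')\le\Phi_{v'}(z)$ gives $\langle v-v',t(z)-t(z')\rangle\le0$. Hence $\|v-v'\|\le\|\xi-\xi'\|$.

So $\xi\mapsto v$ is a well-defined 1-Lipschitz map of $E$ onto $Q$. Such a map does not increase Lebesgue measure. Since $\|\xi-v\|_1\le a$,

$$\pi(E)\ge e^{-ab}\int_E\pi(v(\xi))\,d\xi\ge e^{-ab}\int_Q\pi(v)\,dv=e^{-ab}.\tag{25}$$

*The part of $E$ outside $Q$.* This step removes the dependence on $N$. If $\xi\in E$ and $\xi_J<1$, then $t_J(z)>0$, so $J\in I(\xi)$ by Proposition 2(ii). Thus $E\setminus Q\subset\bigcup_{k\ge1}W_k$. Here $W_k$ is the set of $\xi\in[1-a,1+\sigma]^N$ that have exactly $k$ coordinates below $1$, all of them indexed by groups in $I(\xi)$.

Let $m_0=\int_{1-a}^1p\le ap(1)$. Draw $\xi^+$ from $\pi$ on $Q$. Independently, draw $\xi^-$ with independent coordinates of density $p/m_0$ on $[1-a,1)$. For $B\subset\mathcal J$, let $\xi^B$ agree with $\xi^-$ on $B$ and with $\xi^+$ elsewhere. Then
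$$\pi(W_k)=m_0^k\;\mathbb E\,\#\{B:|B|=k,\ B\subset I(\xi^B)\}.$$

Suppose that $B\subset I(\xi^B)$ and $B'\subsetneq B$. Then $I(\xi^{B'})$ meets $B\setminus B'$. Otherwise Proposition 2(iii) would give $I(\xi^B)=I(\xi^{B'})$, and this set would not contain $B$.

Consequently, $B$ can be built from the empty set in $k$ steps, each of which adds to the current set $B'$ an element of $I(\xi^{B'})$. By Proposition 2(i), each step has at most $s$ choices. So $\pi(W_k)\le q^k$, where $q=asp(1)<\frac13$. With (25), we conclude that
$$\mathbb P(\xi\in E)\ge e^{-ab}-\frac q{1-q}\ge1-ab-\frac32q\ge1-3a\Lambda.\qquad\square$$

## Appendix C: Proof of Lemma 3

Put $M=2R+\varepsilon$, so that $\|t(x)\|_1\le M$ whenever $\Delta(x)\le\varepsilon$. Let $z_0=\max\{4b,2\}\,\varepsilon\le4\Lambda\varepsilon$, and split
$$t_J=\max\{t_J,z_0\}+\min\{t_J,z_0\}-z_0.$$
For $\Delta(x)\le\varepsilon$, the small parts satisfy
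$$\sum_J\big(\min\{t_J(x),z_0\}-\min\{t_J(\bar x),z_0\}\big)^2\le z_0\big(\|t(x)\|_1+\|t(\bar x)\|_1\big)\le2z_0M.$$
Let $Y_J$ be the maximum of $|\max\{t_J(x),z_0\}-\max\{t_J(\bar x),z_0\}|$ over all $x$ with $\Delta(x)\le\varepsilon$. Then

$$\max_{\Delta(x)\le\varepsilon}\|t(x)-t(\bar x)\|^2\le2\sum_JY_J^2+16\Lambda M\varepsilon.\tag{26}$$

If $z_0\ge M$, every $Y_J$ vanishes, so assume $z_0<M$. If $J\notin I(\xi)$, Proposition 2(ii) gives $t_J(x)\le2\varepsilon\le z_0$, and again $Y_J=0$.

Fix $J$, and condition on all coordinates of $\xi$ except $u=\xi_J$. By Proposition 2(iii), the event $J\in I(\xi)$ does not depend on $u$. Let $\phi(u)$ be the optimal value and $y(u)=t_J(\bar x)$. The function $\phi$ is concave with supergradient $y(u)$. So $y$ is nonincreasing and $\phi$ is a primitive of $y$.

For $z\ge z_0$, define
$$u_z=\sup\big(\{1\}\cup\{u\in[1,1+\sigma]:y(u)\ge z\}\big),\qquad G_z(u)=\int_{u_z}^u(z-y(v))\,dv.$$
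On $[1,1+\sigma]$, the function $G_z$ is convex and has minimum $0$ at $u_z$. The objective at $x$ with $\xi_J=u_z$ is at least $\phi(u_z)$. Hence, with $\xi_J=u$,
$$\Delta(x)\ge\phi(u_z)+(u-u_z)t_J(x)-\phi(u)=G_z(u)+(u-u_z)(t_J(x)-z).$$
If $z$ lies strictly between $y(u)$ and $t_J(x)$, the last product is nonnegative, so $G_z(u)\le\Delta(x)$. Integrating $|z-y(u)|$ between $\max\{y(u),z_0\}$ and $\max\{t_J(x),z_0\}$, we obtain

$$Y_J^2\le2\int_{z_0}^M\mathbf 1\{G_z(u)\le\varepsilon\}\,|z-y(u)|\,dz.\tag{27}$$

Now fix $z$ and average over $u$. The set $\{G_z\le\varepsilon\}$ is an interval; call its right endpoint $u^*$. The integral of $|z-y|=|G_z'|$ over this interval is at most $2\varepsilon$. Since $p$ is nondecreasing, the conditional mean of the integrand in (27) is at most $2\varepsilon p(u^*)$.

To bound $p(u^*)$, put $u'=\max\{1,u^*-2\varepsilon/z\}$. If $1\le v<u'$, then $y(v)\ge z/2$. Otherwise we would have $G_z(u^*)\ge(u^*-v)z/2>\varepsilon$. Since $2b\varepsilon/z\le\frac12$, identity (14) gives
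$$p(u^*)\le2p(u')\le2\big(p(1)+b\,\mathbb P_u(y(u)\ge z/2)\big).$$
Integrating over $z$ yields
$$\mathbb E_uY_J^2\le8\varepsilon\big(Mp(1)\mathbf 1\{J\in I(\xi)\}+2b\,\mathbb E_u\,t_J(\bar x)\big).$$

Finally, take expectations and sum over $J$. Since $|I(\xi)|\le s$ and $\|t(\bar x)\|_1\le M$,
$$\mathbb E\sum_JY_J^2\le8\varepsilon M\big(sp(1)+2b\big)\le16\Lambda M\varepsilon.$$
Substituting this in (26) proves the lemma. $\square$

## References

[1] Anagnostides, I., Sandholm, T.: Convergence of log(1/ε) for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis. arXiv:2410.21636 (2024)

[2] Beck, A.: First-Order Methods in Optimization. SIAM, Philadelphia (2017)

[3] Beier, R., Vöcking, B.: Typical properties of winners and losers in discrete optimization. SIAM J. Comput. **35**, 855–881 (2006)

[4] Bolte, J., Daniilidis, A., Lewis, A.S.: Generic optimality conditions for semialgebraic convex programs. Math. Oper. Res. **36**, 55–70 (2011)

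[5] Bolte, J., Nguyen, T.P., Peypouquet, J., Suter, B.W.: From error bounds to the complexity of first-order descent methods for convex functions. Math. Program. **165**, 471–507 (2017)

[6] Bredies, K., Lorenz, D.A.: Linear convergence of iterative soft-thresholding. J. Fourier Anal. Appl. **14**, 813–837 (2008)

[7] Caffarelli, L.A., Cabré, X.: Fully Nonlinear Elliptic Equations. AMS, Providence (1995)

[8] Chaudhry, F., Monod, A., Yano, K.: Explicit bounds on Hoffman constants for sparse polyhedral regularizers. arXiv:2610.15241 (2026)

[9] Cortild, D., Cartis, C.: From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282 (2026)

[10] Drusvyatskiy, D., Lewis, A.S.: Error bounds, quadratic growth, and linear convergence of proximal methods. Math. Oper. Res. **43**, 919–948 (2018)

[11] Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263–265 (1952)

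[12] Kalai, A., Vempala, S.: Efficient algorithms for online decision problems. J. Comput. Syst. Sci. **71**, 291–307 (2005)

[13] Li, J., Li, Q.: Primal-dual error bounds and KKT metric subregularity in convex composite optimization. arXiv:2610.08587 (2026)

[14] Luo, Z.Q., Tseng, P.: On the linear convergence of descent methods for convex essentially smooth minimization. SIAM J. Control Optim. **30**, 408–425 (1992)

[15] Mulmuley, K., Vazirani, U.V., Vazirani, V.V.: Matching is as easy as matrix inversion. Combinatorica **7**, 105–113 (1987)

[16] Peña, J., Rodríguez, D.: Polytope conditioning and linear convergence of the Frank–Wolfe algorithm. Math. Oper. Res. **44**, 1–18 (2019)

[17] Spielman, D.A., Teng, S.H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM **51**, 385–463 (2004)

[18] Tibshirani, R.J.: The lasso problem and uniqueness. Electron. J. Stat. **7**, 1456–1490 (2013)

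[19] Tseng, P.: Approximation accuracy, gradient methods, and error bound for structured convex optimization. Math. Program. **125**, 263–295 (2010)

[20] Zhang, H., Jiang, J., Luo, Z.Q.: On the linear convergence of a proximal gradient method for a class of nonsmooth convex minimization problems. J. Oper. Res. Soc. China **1**, 163–186 (2013)

[21] Zhou, Z., So, A.M.C.: A unified approach to error bounds for structured convex optimization problems. Math. Program. **165**, 689–728 (2017)
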